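\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newtheorem{setting}{Setting}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\rmT}{\mathrm{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Elementary Proofs of Generalization Bounds for\\ Transformers as In-Context Kernel Learners}
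\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A transformer trained on related regression tasks can exploit a subspace that the tasks share. Shen, Cloninger, Lai and Liao quantified this in two generalization bounds for the empirical risk minimizer, one for low-rank linear tasks and one for multi-index tasks. We give short, self-contained proofs of both bounds for the same network classes. One exponential moment controls the training error. The linear case then reduces to the variance of a sample mean. In the multi-index case, two attention heads compute the Gaussian kernel estimator exactly, and its risk follows from Jensen's inequality and a count of occupied cubes. The proofs use no chaining, matrix concentration or spectral perturbation theory. They also give a faster rate in the number of training tasks and remove the regularity assumption on the input distribution in the multi-index model.
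\end{abstract}

\section{Introduction}

In in-context learning (ICL), a transformer \citep{Vaswani17} receives $n$ labeled examples of a new task and predicts the label of a query, with its weights held fixed \citep{Garg22}. The weights are fitted beforehand on $\Gamma$ other tasks. A generalization bound describes how the prediction error depends on $n$ and $\Gamma$.

Such bounds are usually obtained by finding a classical estimator inside the network class. For linear tasks, one linear attention head performs a step of preconditioned gradient descent \citep{vonOswald23,Ahn23,Zhang24}. For H\"older tasks, \citet{Shen25} implement the Nadaraya--Watson estimator with a number of heads proportional to $n$. \citet{Ching26} reach the minimax rate at every smoothness level by emulating local polynomial regression in $\Theta(\log n)$ blocks, assuming bounded noise and a design density bounded above and below. \citet{Anato26} treat Besov classes by emulating Lepski's method.

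When the tasks share a subspace, attention can adapt to it \citep{Collins24}. \citet{SCLL26}, abbreviated SCLL below, prove two main theorems for tasks on $\RR^D$ that depend on a common $r$-dimensional projection. For linear tasks whose projected inputs have a second-moment matrix of rank $k$, and for $\alpha$-H\"older multi-index tasks, their bounds have the respective orders
\[
\frac{k+r\sigma^2}{n}+\frac{D\log(nD\Gamma)}{\sqrt\Gamma}
\qquad\text{and}\qquad
n^{-\frac{2\alpha}{2\alpha+r}}\log^{1+\frac{3r}{2}}n+\frac{nD^2\log(nD\Gamma)}{\sqrt\Gamma},
\]
where $\sigma^2$ is the noise variance. Theirs are the only proofs of these theorems that we know of. We prove both from first principles, and Table~\ref{tab:compare} compares the arguments. There are three simplifications.

\begin{itemize}
\item The statistic computed by the linear network of SCLL is unbiased for the target. We bound its variance directly. This removes the comparison with truncated least squares, and all the random matrix estimates with it.

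\item One ReLU head can write a squared norm into every token at once, after which one softmax head gives the Gaussian kernel estimator. We bound its bias and variance conditionally on the inputs, so its numerator and denominator need not concentrate.

\item We treat sampling error and label noise together, through one exponential moment on a grid of parameters. This gives the rate $\Gamma^{-1}$ up to a logarithm, which implies the stated rate $\Gamma^{-1/2}$.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{The tools used in each step.}\label{tab:compare}
\vspace{2mm}
\begin{tabular}{p{2.6cm}p{7cm}p{5.2cm}}
\toprule
Step & SCLL & This paper\\
\midrule
Training error & Six error terms, Rademacher and Gaussian complexities, Dudley's integral, a quoted covering bound & One exponential moment on one grid (Lemmas~\ref{lem:lip} and~\ref{lem:oracle})\\
\addlinespace
Linear risk & Matrix Bernstein, Davis--Kahan, Weyl, perturbation of pseudo-inverses & Variance of a sample mean (Lemma~\ref{lem:linrisk})\\
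\addlinespace
Kernel network & $3n+1$ heads, quoted interaction and decrementing lemmas & Two explicit heads (Lemma~\ref{lem:kernet})\\
\addlinespace
Kernel risk & Population smoother, near and far regions, concentration of a ratio, small-ball assumption & Jensen's inequality and counting (Lemma~\ref{lem:kerrisk})\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients have earlier sources. The oracle inequality is of a classical type \citep{Barron91}. Rates of order $\Gamma^{-1}$ for ICL appear in \citet{Ching26} and \citet{Anato26}, and Proposition~4.1 of the latter has the same form as our Lemma~\ref{lem:oracle}. Direct moment calculations for linear attention appear in \citet{Zhang24}. \citet{Goel23} represent Gaussian smoothing by softmax attention on polynomial features, and \citet{Ilin25} and \citet{Yan26} use a squared-norm feature for this purpose. Gating a ReLU head by positional encodings is the idea behind the interaction lemma of \citet{Havrilla24} and \citet{Shen25}. That lemma selects one pair of tokens per head, whereas we select the whole diagonal. Our counting step combines the cube covering of \citet[Chapter~5]{Gyorfi02} with exchangeability in the manner of \citet{Stone77}, and the Jensen step is the usual entropy bound for Gibbs weights. None of these works is needed to check the proofs.

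Sections~\ref{sec:prelim} and~\ref{sec:setup} fix the notation and the model. Section~\ref{sec:stat} reduces the problem to finding one good network. Sections~\ref{sec:linear} and~\ref{sec:multi} prove the two theorems, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in Appendix~\ref{sec:proofs}.

\section{Preliminary and Notation}\label{sec:prelim}

We use the architecture of SCLL, with $\ell=n+1$ tokens of dimension $d_{embed}=2D+6$.

\begin{definition}[Embedding]
The input $\{\xb_1,y_1,\ldots,\xb_n,y_n;\xb_{n+1}\}$ is represented by the matrix $H\in\RR^{d_{embed}\times\ell}$ with columns
\[
\hb_i=(\xb_i;\,y_i;\,\mathbf 0;\,\cI_i;\,1)\quad(i\le n),\qquad
\hb_{n+1}=(\xb_{n+1};\,0;\,\mathbf 0;\,\cI_{n+1};\,1),
\]
where $\cI_i=(\cos\frac{i\pi}{2\ell},\sin\frac{i\pi}{2\ell})^\top$ and semicolons denote stacking.
\end{definition}

\begin{definition}[Transformer Block]
A head with square weight matrices $Q,K,V$ and activation $\phi$ maps $H$ to $VH\phi((KH)^\top QH)$. A block adds the outputs of its heads to $H$, obtaining $H'$, and returns $H'+{\rm FFN}(H')$. Here ${\rm FFN}$ is a ReLU feed-forward network applied to each column.
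\end{definition}

\noindent{\bf Notation.} The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_\infty$ is the largest absolute entry. We write $A^\dagger$ for the pseudo-inverse, $\eb_j$ for a standard basis vector, and $\clip(t)=\max\{-R,\min\{t,R\}\}$. The symbols $O(\cdot)$, $\asymp$ and $\gtrsim$ hide absolute constants.

\section{Problem Setup}\label{sec:setup}

\subsection{In-Context Regression}

\begin{setting}\label{set:icl}
Let $n\ge2$ and $\Omega\subset[-b,b]^D$. Let $\rho_\xb$ be a distribution on $\Omega$, and let $\rho_f$ be a distribution on functions $f:\Omega\to[-R,R]$. A task $\fs=\{(\xb_i,y_i)\}_{i=1}^{n+1}$ has labels $y_i=f(\xb_i)+\epsilon_i$, where $f\sim\rho_f$, $\xb_i\sim\rho_\xb$ and $\epsilon_i\sim N(0,\sigma^2)$ are all independent. The training tasks $\fs^1,\ldots,\fs^\Gamma$ are independent copies of $\fs$.
\end{setting}

This setting is in force throughout. A predictor $\rmT(\fs)$ sees all of $\fs$ except $y_{n+1}$. Its risk, and the empirical risk minimizer over a class $\cT$, are
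\[
\cR(\rmT)=\EE\big(\rmT(\fs)-f(\xb_{n+1})\big)^2,\qquad
\hat\rmT\in\argmin_{\rmT\in\cT}\frac1\Gamma\sum_{\gamma=1}^\Gamma\big(\rmT(\fs^\gamma)-y^\gamma_{n+1}\big)^2 .
\]
Any measurable choice of minimizer is allowed. In $\cR(\hat\rmT)$ the expectation also runs over the training tasks.

\subsection{Transformer Network Classes}

A network $\rmT_\theta$ applies $L_\rmT$ blocks to $H$ and returns $\clip$ of the entry in position $(D+1,n+1)$. Each block has at most $m_\rmT$ heads, where $1\le m_\rmT\le n$, and a feed-forward network of depth $L_{\rm FFN}$ and width $2D+6$. Both $L_\rmT$ and $L_{\rm FFN}$ are $O(1)$. The class is
\[
\cT=\{\rmT_\theta:\theta\in[-\kappa,\kappa]^P\},\qquad P=O(m_\rmT D^2),
\]
where $\theta$ lists all weights and biases. SCLL use two choices of attention activation. In the \emph{linear class}, $\phi$ is the identity. In the \emph{softmax class}, $\phi$ is ReLU except in the last block, where it is the columnwise softmax masked to the $n$ context tokens.

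Our constructions take $K=I$. The score $s_{ji}=\hb_j^\top Q\hb_i$ that token $i$ assigns to token $j$ can then be any bilinear form with coefficients in $[-\kappa,\kappa]$. Constant and linear terms are available because each token ends in $1$. Weights that we do not specify are zero, so unused heads and feed-forward networks contribute nothing and unused blocks are the identity.

\begin{remark}[Truncation]
The map $\clip$ is the output truncation of SCLL's Remark~1. It never increases the error, and it gives $\cR(\hat\rmT)\le4R^2$. SCLL also truncate the input. We do not need this, but the proofs allow it. If the context labels are truncated at a level of at least $R+2\sigma\sqrt{\log n}$, then Lemmas~\ref{lem:lip} and~\ref{lem:oracle} hold with the same proofs. The prompt changes with probability at most $2/n$, so the risk of a fixed network grows by at most $8R^2/n$. Only the constants in the theorems change.
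\end{remark}

\section{Error Analysis of the Trained Transformer}\label{sec:stat}

The two lemmas of this section hold for both classes whenever $\kappa\ge1$. Only the logarithm of the Lipschitz constant in $\theta$ will matter, so any polynomial bound on it is enough.

\begin{lemma}\label{lem:lip}
Let $M=2(d_{embed}+\ell+\kappa+\|H\|_\infty)$. There is $p=O(1)$ such that, for all $\theta,\theta'\in[-\kappa,\kappa]^P$,
\[
|\rmT_\theta(\fs)-\rmT_{\theta'}(\fs)|\le M^p\|\theta-\theta'\|_\infty .
\]
\end{lemma}

\begin{lemma}\label{lem:oracle}
Let $\nu=1+b+R+\sigma$. There is an absolute constant $C_0$ such that every fixed $\rmT^*\in\cT$ satisfies
\begin{equation}\label{eq:oracle}
\cR(\hat\rmT)\le4\cR(\rmT^*)+\eta,\qquad
\eta:=C_0\,\frac{\nu^2m_\rmT D^2\log(nD\Gamma\kappa\nu)}{\Gamma}.
\end{equation}
The inequality also holds with $2R\sqrt\eta$ in place of $\eta$.
\end{lemma}

The proofs are in Appendices~\ref{app:lip} and~\ref{app:oracle}. For each model it remains to exhibit one network $\rmT^*$ of small risk. Its weights may depend on the shared subspace and on $\rho_\xb$, since it serves only as a comparison.

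\section{ICL Generalization Error for the Low-rank Linear Model}\label{sec:linear}

Fix $W\in\RR^{D\times r}$ with orthonormal columns. In this section $\zb_i=W^\top\xb_i$, $\Sigma=\EE[\zb_1\zb_1^\top]$ and $R=b\beta$.

\begin{assumption}[Function Class]\label{as:linf}
Each task has the form $f(\xb)=\bbeta^\top W^\top\xb$ with $\|\bbeta\|\le\beta$.
\end{assumption}

\begin{assumption}[Input Distribution]\label{as:linx}
The domain is $\Omega=\{\xb:\|\xb\|\le b\}$, the matrix $\Sigma$ has rank $k\ge1$, and $\|\Sigma^\dagger\|\le\tau$.
\end{assumption}

\subsection{One Head Computes an Unbiased Estimator}

We use the same statistic as the construction of SCLL,
\begin{equation}\label{eq:klin}
\cK_{\rm lin}(\fs)=\frac1n\sum_{j=1}^n y_j\,\zb_j^\top\Sigma^\dagger\zb_{n+1}.
\end{equation}
Given $f$ and the query, it is an average of independent terms whose mean is exactly $f(\xb_{n+1})$.

\begin{lemma}\label{lem:linnet}
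Under Assumption~\ref{as:linx}, the linear class contains $\clip\cK_{\rm lin}$ if $L_\rmT\ge1$ and $\kappa\ge\max\{1,\tau\}$.
\end{lemma}

\begin{lemma}\label{lem:linrisk}
Under Assumptions~\ref{as:linf} and~\ref{as:linx}, $\cR(\cK_{\rm lin})\le k(b^2\beta^2+\sigma^2)/n$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lin}.

\subsection{Generalization Error Bound}

\begin{theorem}\label{thm:lin}
Let Assumptions~\ref{as:linf} and~\ref{as:linx} hold, and let $\cT$ be the linear class with $L_\rmT\ge1$ and $\kappa\ge\max\{1,\tau\}$. With $\eta$ as in \eqref{eq:oracle},
\begin{equation}\label{eq:linsharp}
\cR(\hat\rmT)\le\frac{4k(b^2\beta^2+\sigma^2)}{n}+\eta .
\end{equation}
If moreover $L_\rmT=2$, $m_\rmT=1$, $\kappa\asymp\max\{1,\tau\}$ and $n\gtrsim\tau^2b^4$, then
\begin{equation}\label{eq:linscll}
\cR(\hat\rmT)\le\frac{4k\tau^2\beta^2b^6}{n}+\frac{4r\sigma^2\tau^2b^4}{n}+C\,\frac{D\log(nD\Gamma)}{\sqrt\Gamma},
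\end{equation}
where $C$ depends only on $b,\beta,\sigma$.
\end{theorem}

The bound \eqref{eq:linscll} is Theorem~1 of SCLL, with two of their conventions made explicit. They write $\kappa=O(\tau)$, and their network, like ours, also has weights equal to $1$. They also leave the fixed noise level out of the lists of dependencies in both theorems, although it enters their constants, for example through the factor $\sigma$ in their Lemma~2.

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Lemmas~\ref{lem:oracle}, \ref{lem:linnet} and~\ref{lem:linrisk} give \eqref{eq:linsharp}, and the same bound with $2R\sqrt\eta$ in place of $\eta$. The nonzero eigenvalues of $\Sigma$ lie in $[1/\tau,b^2]$, so $\tau b^2\ge1$. Since $k\le r$, the first term of \eqref{eq:linsharp} is at most the sum of the first two terms of \eqref{eq:linscll}. The additional hypotheses give $\kappa=O(1+\sqrt n/b^2)$. Hence $2R\sqrt\eta$ is at most $D\sqrt{\log(nD\Gamma)/\Gamma}$ times a constant depending on $b,\beta,\sigma$, and \eqref{eq:linscll} follows.
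\end{proof}

\section{ICL Generalization Error for the Multi-index Model}\label{sec:multi}

Fix $U\in\RR^{D\times r}$ with orthonormal columns and let $\Omega=[-b,b]^D$. In this section $\zb_i=U^\top\xb_i$ and $\mu=Db^2$, so that $\|\zb_i\|^2\le\mu$.

\begin{assumption}[Function Class]\label{as:mi}
Let $\alpha\in(0,1]$ and $L>0$. Each task is bounded by $R$ and has the form $f(\xb)=g(U^\top\xb)$, where $|g(\zb)-g(\zb')|\le L\|\zb-\zb'\|^\alpha$ for all $\zb,\zb'$.
\end{assumption}

SCLL further assume that projected balls of small radius $h$ have mass comparable to $h^r$. Here $\rho_\xb$ may be any distribution on $\Omega$.

\subsection{Two Heads Compute the Anisotropic Kernel Estimator}

We keep the Gaussian Nadaraya--Watson estimator used by SCLL,
\[
\cK_h(\fs)=\frac{\sum_{j=1}^n a_jy_j}{\sum_{j=1}^n a_j},\qquad a_j=e^{-\|\zb_j-\zb_{n+1}\|^2/h^2}.
\]
Expand the square in the exponent. The term $\|\zb_{n+1}\|^2$ cancels in the ratio, and the cross term is already an attention score. Only $\|\zb_j\|^2$ has to be computed beforehand, and one head in which each token attends to itself does this.

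\begin{lemma}\label{lem:kernet}
The softmax class contains $\clip\cK_h$ if $L_\rmT\ge2$ and $\kappa\ge\max\{1,\,4\mu\ell^2,\,2/h^2\}$.
\end{lemma}

The two heads are written out in Appendix~\ref{app:kernet}.

\subsection{Error of the Anisotropic Kernel Estimator}

Once $\sum_ja_j\ge1$, the kernel weights have mean squared radius at most $h^2\log n$, wherever the inputs lie. The rest of the error is controlled by $\EE(1+\sum_ja_j)^{-1}$, which we bound by counting. Appendix~\ref{app:kerrisk} gives the proof.

\begin{lemma}\label{lem:kerrisk}
Under Assumption~\ref{as:mi}, for every $h>0$,
\[
\cR(\clip\cK_h)\le L^2(h^2\log n)^\alpha+\frac{2e(4R^2+\sigma^2)}{n+1}\left\lceil\frac{2\sqrt{r\mu}}{h}\right\rceil^r .
\]
\end{lemma}

\subsection{Generalization Error Bound}

\begin{theorem}\label{thm:mi}
Let Assumption~\ref{as:mi} hold and let $\cT$ be the softmax class. If $L_\rmT\ge2$ and $\kappa\ge(16\mu+2)n^2$, then, with $\eta$ as in \eqref{eq:oracle},
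\begin{equation}\label{eq:misharp}
\cR(\hat\rmT)\le C_1n^{-\frac{2\alpha}{2\alpha+r}}\log^\alpha n+\eta .
\end{equation}
If instead $L_\rmT=4$, $m_\rmT=n$ and $\kappa\asymp D^8n^{\frac{4\alpha+2r+8}{2\alpha+r}}b^8R^4$, then
\begin{equation}\label{eq:miscll}
\cR(\hat\rmT)\le C_1n^{-\frac{2\alpha}{2\alpha+r}}\log^{1+\frac{3r}{2}}n+C_2\,\frac{nD^2\log(nD\Gamma)}{\sqrt\Gamma}.
\end{equation}
Here $C_1$ depends only on $\alpha,r,b,D,L,R,\sigma$, and $C_2$ only on $b,R$.
\end{theorem}

The bound \eqref{eq:miscll} is Theorem~2 of SCLL, without their assumption on $\rho_\xb$.

\begin{proof}[Proof of Theorem~\ref{thm:mi}]
Take $h=n^{-1/(2\alpha+r)}$. Then $1/n\le h\le1$ and $1/(nh^r)=h^{2\alpha}$.

\smallskip\noindent$\bullet$ {\bf The bound \eqref{eq:misharp}.}
Since $\ell\le2n$ and $h^{-2}\le n^2$, Lemma~\ref{lem:kernet} gives $\clip\cK_h\in\cT$. By Lemma~\ref{lem:kerrisk} its risk is at most a constant times $h^{2\alpha}\log^\alpha n$. Lemma~\ref{lem:oracle} now gives \eqref{eq:misharp}, and the same bound with $2R\sqrt\eta$ in place of $\eta$.

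\smallskip\noindent$\bullet$ {\bf The bound \eqref{eq:miscll}.}
The exponent of $n$ in $\kappa$ is $2+8/(2\alpha+r)\in(2,10)$. So there is $n_0\ge\sigma^2$, depending only on $\alpha,r,b,D,R,\sigma$, such that $\kappa\ge(16\mu+2)n^2$ for $n\ge n_0$. For $n<n_0$, use $\cR(\hat\rmT)\le4R^2$ and enlarge $C_1$. For $n\ge n_0$ the first part applies. Up to factors depending only on $b,R$, the quantity $\nu^2$ is then at most $n$, and $\log(nD\Gamma\kappa\nu)$ is at most $\log(nD\Gamma)$. Hence $2R\sqrt\eta$ is at most such a factor times $nD\sqrt{\log(nD\Gamma)/\Gamma}$, which implies \eqref{eq:miscll}.
\end{proof}

\section{Conclusion and Discussions}\label{sec:conclusion}

Both theorems of SCLL follow from one oracle inequality and a comparison network with at most two active heads. The argument also shows that the multi-index class need not grow with the prompt. With $L_\rmT=2$, $m_\rmT=1$ and $\kappa=(16\mu+2)n^2$, it has $O(D^2)$ parameters. For fixed model constants, the first term of \eqref{eq:misharp} then dominates once $\Gamma\ge n^{2\alpha/(2\alpha+r)}\log n$. In \eqref{eq:miscll} the corresponding threshold is $n^{2+4\alpha/(2\alpha+r)}$, up to logarithms.

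\paragraph{Limitations and future directions.}
Like the original theorems, these results concern a global minimizer and say nothing about gradient training. We bypass SCLL's intermediate comparison of linear attention with truncated least squares and do not reprove it. The exponent in Lemma~\ref{lem:lip} grows quickly with depth, so networks of growing depth would need a finer estimate. It would be interesting to find an equally short argument for $\alpha>1$.

\appendix

\section{Deferred Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:lip}}\label{app:lip}

\begin{proof}
Call a matrix-valued function of $\theta\in[-\kappa,\kappa]^P$ \emph{$u$-tame} if each entry is at most $u$ in absolute value and is $u$-Lipschitz for $\|\cdot\|_\infty$. The input $H$, the weights and the biases are $M$-tame.

Let $u\ge M$. Each matrix product in the network has inner dimension at most $u/2$, and each sum has at most $u$ terms. So a product of two $u$-tame matrices, or a sum of $u$-tame matrices, is $u^3$-tame. Transposition, ReLU and $\clip$ preserve $u$-tameness. So does the masked softmax, since each output $w\in[0,1]$ has a gradient of $1$-norm $2w(1-w)\le1$.

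With the heads of a block evaluated in parallel, the network consists of $q=O(1)$ rounds of these operations. Its output is therefore $M^{3^q}$-tame.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

\begin{proof}
Write $\hat\rmT=\rmT_{\hat\theta}$, $\rmT^*=\rmT_{\theta^*}$ and $\epsilon=\epsilon_{n+1}$. Put
\[
\Delta_\theta=\rmT_\theta(\fs)-f(\xb_{n+1}),\qquad
Z_\theta=(\rmT_\theta(\fs)-y_{n+1})^2-\epsilon^2=\Delta_\theta^2-2\epsilon\Delta_\theta .
\]
Then $|\Delta_\theta|\le2R$, and $\epsilon$ is independent of $\Delta_\theta$, so $\EE Z_\theta=\EE\Delta_\theta^2=:\cR_\theta$. Let $\bar Z_\theta$ be the average of $Z_\theta$ over the training tasks, and let $G_\theta=\cR_\theta/4-\bar Z_\theta$. Since $\hat\theta$ minimizes $\bar Z_\theta$,
\begin{equation}\label{eq:basic}
\cR(\hat\rmT)=4\EE\bar Z_{\hat\theta}+4\EE G_{\hat\theta}\le4\cR(\rmT^*)+4\EE G_{\hat\theta}.
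\end{equation}

\noindent$\bullet$ {\bf A fixed parameter.}
Let $\lambda=1/(4\nu^2)$, so that $2\lambda\sigma^2\le1/2$ and $\lambda\Delta_\theta^2\le1$. Integrating out $\epsilon$ and using $e^{-t}\le1-t/2$ on $[0,1]$ gives
\[
\EE e^{-\lambda Z_\theta}=\EE e^{-\lambda(1-2\lambda\sigma^2)\Delta_\theta^2}\le\EE e^{-\lambda\Delta_\theta^2/2}\le1-\lambda\cR_\theta/4\le e^{-\lambda\cR_\theta/4}.
\]
The tasks are independent, so $\EE e^{\lambda\Gamma G_\theta}\le1$. For any finite set $\mathcal G$ of parameters, Jensen's inequality yields
\begin{equation}\label{eq:max}
\EE\max_{\theta\in\mathcal G}G_\theta\le\frac1{\lambda\Gamma}\log\sum_{\theta\in\mathcal G}\EE e^{\lambda\Gamma G_\theta}\le\frac{4\nu^2\log|\mathcal G|}{\Gamma}.
\end{equation}

\noindent$\bullet$ {\bf Rounding to a grid.}
By Lemma~\ref{lem:lip}, $Z_\theta$ is Lipschitz in $\theta$ with the random constant $(4R+2|\epsilon|)M^p$. Let $\Lambda$ be the mean of this constant. We have $\|H\|_\infty\le1+b+R+\sum_{i\le n}|\epsilon_i|$ and $(\EE|\epsilon_i|^p)^{1/p}=O(\sigma)$, so Minkowski's inequality gives $\Lambda\le(nD\kappa\nu)^{O(1)}$.

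Choose a grid $\mathcal G\subset[-\kappa,\kappa]^P$ of at most $(1+\kappa\Gamma\Lambda)^P$ points such that every parameter lies within $1/(\Gamma\Lambda)$ of it in $\|\cdot\|_\infty$. The Lipschitz constant of $G_\theta$ has mean at most $2\Lambda$. Rounding $\hat\theta$ to $\mathcal G$ and using \eqref{eq:max},
\[
\EE G_{\hat\theta}\le\frac{4\nu^2P\log(1+\kappa\Gamma\Lambda)+2}{\Gamma}\le\frac\eta4
\]
for large enough $C_0$. With \eqref{eq:basic}, this proves \eqref{eq:oracle}. The last assertion follows from $\cR(\hat\rmT)\le4R^2$ and $\min\{\eta,4R^2\}\le2R\sqrt\eta$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:linnet} and~\ref{lem:linrisk}}\label{app:lin}

\begin{proof}[Proof of Lemma~\ref{lem:linnet}]
Use one head with $V=\eb_{D+1}\eb_{D+1}^\top$ and scores $s_{ji}=\xb_j^\top W\Sigma^\dagger W^\top\xb_i/n$. The coefficients are at most $\tau/n$ in absolute value. The label entry of the query token is initially zero, so it becomes $\sum_{j\le n}y_js_{j,n+1}=\cK_{\rm lin}(\fs)$.
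\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linrisk}]
Since $\EE\|(I-\Sigma\Sigma^\dagger)\zb_{n+1}\|^2=0$, we have $\Sigma\Sigma^\dagger\zb_{n+1}=\zb_{n+1}$ almost surely. Given $f$ and $\xb_{n+1}$, the summands in \eqref{eq:klin} are therefore i.i.d.\ with mean $\bbeta^\top\Sigma\Sigma^\dagger\zb_{n+1}=f(\xb_{n+1})$. Given $f$ and all the inputs, $y_1^2$ has mean at most $b^2\beta^2+\sigma^2$. Bounding the variance by the second moment,
\[
n\,\cR(\cK_{\rm lin})\le\EE\big[y_1^2(\zb_1^\top\Sigma^\dagger\zb_{n+1})^2\big]\le(b^2\beta^2+\sigma^2)\tr(\Sigma^\dagger\Sigma\Sigma^\dagger\Sigma)=k(b^2\beta^2+\sigma^2).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kernet}}\label{app:kernet}

\begin{proof}
Note that $\langle\zb_i,\zb_j\rangle=\xb_j^\top UU^\top\xb_i$ and $\|UU^\top\|_\infty\le1$. Both scores below are therefore bilinear forms in the tokens with coefficients in $[-\kappa,\kappa]$.

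\smallskip\noindent$\bullet$ {\bf The first block.}
Use one ReLU head with $V=\eb_{D+2}\eb_{d_{embed}}^\top$, so that $V\hb_j=\eb_{D+2}$, and with scores
\[
s_{ji}=\mu-\langle\zb_i,\zb_j\rangle-4\mu\ell^2\big(1-\langle\cI_i,\cI_j\rangle\big).
\]
For $i\ne j$, the inequality $\sin t\ge2t/\pi$ on $[0,\pi/2]$ gives
\[
1-\langle\cI_i,\cI_j\rangle=2\sin^2\frac{|i-j|\pi}{4\ell}\ge\frac1{2\ell^2},
\]
so $s_{ji}\le2\mu-2\mu=0$. On the diagonal, $s_{ii}=\mu-\|\zb_i\|^2\ge0$. The block thus writes $t_i=\mu-\|\zb_i\|^2$ into the empty coordinate $D+2$ of each token $i$ and changes nothing else.

\smallskip\noindent$\bullet$ {\bf The last block.}
Use one softmax head with $V=\eb_{D+1}\eb_{D+1}^\top$ and scores
\[
s_{ji}=\frac{2\langle\zb_i,\zb_j\rangle+t_j}{h^2}=\frac{\mu+\|\zb_i\|^2}{h^2}-\frac{\|\zb_i-\zb_j\|^2}{h^2}.
\]
The first term on the right does not depend on $j$, so it cancels in the softmax. The label entry of the query token changes from $0$ to $\cK_h(\fs)$.
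\end{proof}

\subsection{Proof of Lemma~\ref{lem:kerrisk}}\label{app:kerrisk}

\begin{proof}
Put $S=\sum_{j\le n}a_j$. For $j\le n$, let $w_j=a_j/S$ and $d_j=\|\zb_j-\zb_{n+1}\|$.

\smallskip\noindent$\bullet$ {\bf The error given $f$ and the inputs.}
Suppose first that $S\ge1$. By Jensen's inequality,
\[
\sum_jw_jd_j^2=h^2\sum_jw_j\log\frac1{a_j}\le h^2\log\sum_j\frac{w_j}{a_j}=h^2\log\frac nS\le h^2\log n .
\]
By the H\"older condition and the concavity of $t^{\alpha/2}$, the squared bias of $\cK_h$ is at most
\[
L^2\Big(\sum_jw_jd_j^\alpha\Big)^2\le L^2(h^2\log n)^\alpha .
\]
Since $w_j\le1/S$, its variance is $\sigma^2\sum_jw_j^2\le\sigma^2/S\le2\sigma^2/(1+S)$. If instead $S<1$, the squared error after clipping is at most $4R^2\le8R^2/(1+S)$. Combining the two cases and taking expectations,
\begin{equation}\label{eq:cond}
\cR(\clip\cK_h)\le L^2(h^2\log n)^\alpha+2(4R^2+\sigma^2)\,\EE\frac1{1+S}.
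\end{equation}

\noindent$\bullet$ {\bf Counting occupied cubes.}
Partition $[-\sqrt\mu,\sqrt\mu]^r$ into $J=\lceil2\sqrt{r\mu}/h\rceil^r$ cubes of diameter at most $h$. For $i\le n+1$, let $N_i\ge1$ count the indices $j\le n+1$ for which $\zb_j$ lies in the same cube as $\zb_i$. Each context point in the cube of the query has $a_j\ge1/e$, so $1+S\ge N_{n+1}/e$. The $N_i$ are identically distributed, and $\sum_i1/N_i$ is the number of occupied cubes. Hence
\[
\EE\frac1{1+S}\le e\,\EE\frac1{N_{n+1}}=\frac e{n+1}\,\EE\sum_{i=1}^{n+1}\frac1{N_i}\le\frac{eJ}{n+1}.
\]
Substituting this into \eqref{eq:cond} completes the proof.
\end{proof}

\end{document}
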